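# On the Learnability of Read-Once DNF

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We consider the problem of learning μDNF, the class of disjunctive normal form formulae in which no variable is repeated. Kearns, Li, Pitt and Valiant [5, Theorem 16] showed that this class is learnable in polynomial time when the positive and the negative examples are each uniformly distributed. Our aim is to give a much shorter proof. Their paper has several results. We take this one, which has the longest proof, as its main theorem. Its NP-hardness results are treated separately in [8].

The model is that of Valiant [10], with the error measured separately on the two kinds of examples. For other work on μDNF and related classes see [2,6,7,11]. Hancock and Mansour [3] learn monotone DNF with boundedly many occurrences of each variable, and Schapire [9] learns all read-once formulae. Both measure error under one product distribution on the whole cube. Such a guarantee does not suffice here, since it allows a constant hypothesis whenever one kind of example is rare. De, Diakonikolas and Servedio [1] measure error relative to the positive examples and handle arbitrary DNF, but in quasipolynomial time.

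The proof in [5] copes with rare examples by using two algorithms. The first assumes that all monomials are long and works from positive examples, neglecting those that satisfy two monomials. Its hypothesis is then tested. If the test fails, a second algorithm discards the long monomials and works from negative examples, with a separate analysis.

We use one algorithm, based on the *difference* between an average over positive examples and the same average over negative examples. In section 3 we compute this difference exactly for literals and pairs of literals. Its sign shows which literals share a monomial, and its size bounds the error caused by omitting that monomial. In section 4 we read off the formula from estimates of these differences. The argument needs no distinction between long and short monomials, no estimate of overlaps between monomials, and no hypothesis test. Its only outside ingredient is Hoeffding's inequality.

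## 2 Definitions

A *literal* is one of the variables $x_1,\dots,x_n$ or its negation. A *monomial* is a conjunction of one or more literals, and is identified with its set of literals. A *μDNF formula* is a disjunction of one or more monomials in which each variable, negated or not, occurs at most once.

Such a formula $F$ is never constant. Let $D^+$ and $D^-$ be the uniform distributions on $F^{-1}(1)$ and $F^{-1}(0)$, and let $E^+$ and $E^-$ denote the corresponding expectations. A learning algorithm may draw independent examples from either distribution.

**Definition 1** *A class $A$ of formulae is* learnable under uniform distributions *if some algorithm, given $n$, $0<\epsilon<1$ and examples of any $F\in A$ over $n$ variables, runs in time polynomial in $n$, $1/\epsilon$ and the size of $F$, and outputs $G\in A$ such that, with probability at least $1-\epsilon$,*

$$D^+(G=0)<\epsilon \qquad\text{and}\qquad D^-(G=1)<\epsilon .$$

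Either kind of example can be exponentially rare in the cube. Positive examples are rare if $F$ has two monomials of length $n/2$, and negative examples are rare if it has $n/2$ monomials of length two. The definition demands accuracy on the rare side as well.

For a literal $u$, let $\chi_u$ be $+1$ where $u$ is true and $-1$ where it is false. The *gaps* of a literal and of a pair of literals are

$$\Delta(u)=E^+[\chi_u]-E^-[\chi_u],\qquad \Delta(u,v)=E^+[\chi_u\chi_v]-E^-[\chi_u\chi_v].$$

## 3 A Difference Argument

Fix a μDNF formula $F$, and let $p$ be the fraction of $\{0,1\}^n$ that satisfies it. For each monomial $T$ of $F$, put

$$a_T=\frac{1}{2^{|T|}-1},\qquad w_T=\frac{a_T}{p}.$$

**Theorem 1** *Let $T$ and $T'$ denote different monomials of $F$.*

*(a) $D^+(T=1)\le w_T$.*

*(b) If $u\in T$, then $\Delta(u)=w_T$. If the literal $u$ is in no monomial of $F$, then $\Delta(u)\le 0$.*

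*(c) If $u,v\in T$ are distinct, then $\Delta(u,v)=w_T$. If $u\in T$ and $v\in T'$, then $\Delta(u,v)<0$.*

**Proof:** Part (a) holds because $D^+(T=1)=2^{-|T|}/p$.

Let $\phi$ be $\chi_u$, or $\chi_u\chi_v$ with $u$ and $v$ on different variables. Then $\phi$ has mean zero on the cube, so $pE^+[\phi]+(1-p)E^-[\phi]=0$. Equivalently,

$$E^+[\phi]-E^-[\phi]=-\frac{E^-[\phi]}{p}. \tag{1}$$

It remains to find $E^-[\phi]$. The monomials have disjoint blocks of variables, so the negative examples form a Cartesian product. Under $D^-$ the blocks are therefore independent, each is uniform over the assignments that falsify its monomial, and the unused variables are unbiased.

Suppose the literals of $\phi$ all lie in $T$. Then $\phi$ sums to $0$ over the $2^{|T|}$ assignments to that block, and equals $1$ on the single assignment that satisfies $T$. Hence $E^-[\phi]=-a_T$, and (1) gives the two equalities in (b) and (c).

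If $u$ is in no monomial, then either its variable is unused and $E^-[\chi_u]=0$, or its negation lies in some $T$ and $E^-[\chi_u]=a_T>0$. If $u\in T$ and $v\in T'$, then $E^-[\chi_u\chi_v]=a_Ta_{T'}>0$ by independence. Now (1) gives the two inequalities. □

## 4 Learning Under Uniform Distributions

By Theorem 1, a monomial with large gaps can be recognized, and one with small gaps can be left out. To estimate the gaps we use the following case of Hoeffding's inequality [4].

**Fact 1.** The average of $m$ independent random variables with values in $[-2,2]$ differs from its expectation by at least $\tau>0$ with probability at most $2e^{-m\tau^2/8}$.

**Theorem 2** *Let $F$ be a μDNF formula over $n$ variables with at most $k$ monomials, and let $0<\epsilon,\delta<1$. Given $n,k,\epsilon,\delta$, the algorithm below draws*

$$m=\left\lceil \frac{128k^2}{\epsilon^2}\,\ln\frac{2n^2}{\delta}\right\rceil$$

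*examples of each kind, runs in time polynomial in $n$ and $m$, and outputs a μDNF formula $G$ with at most $k$ monomials. With probability at least $1-\delta$, every monomial of $G$ is a monomial of $F$, and*

$$D^+(G=0)<\epsilon,\qquad D^-(G=1)=0 .$$

**Proof:** Put $\tau=\epsilon/(4k)$.

**Learning Algorithm:**

*Step 1.* Draw $m$ positive and $m$ negative examples. For all literals $u,v$, compute estimates $\hat\Delta(u)$ and $\hat\Delta(u,v)$ by replacing expectations with sample averages.

*Step 2.* For every literal $u$ with $\hat\Delta(u)\ge 3\tau$, form the monomial

$$M_u=\{u\}\cup\{\,v:\ \hat\Delta(v)\ge\tau\ \text{ and }\ \hat\Delta(u,v)\ge\tau\,\}.$$

*Step 3.* Output the disjunction $G$ of the distinct monomials formed. (If this is not a μDNF formula with at most $k$ monomials, output $x_1$ instead.)

The running time is clearly polynomial. After pairing the $i$th positive example with the $i$th negative one, each estimate is an average of $m$ independent variables in $[-2,2]$. Up to sign, there are $n+\binom n2\le n^2$ nonconstant functions $\chi_u$ and $\chi_u\chi_v$, and the constant ones are estimated exactly. By Fact 1, every estimate has error less than $\tau$, except with probability at most $2n^2e^{-m\tau^2/8}\le\delta$. Assume that all errors are less than $\tau$.

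*Every monomial formed is a monomial of $F$.* Let $\hat\Delta(u)\ge3\tau$. Then $\Delta(u)>2\tau$, so by Theorem 1(b), $u$ lies in a monomial $T$ with $w_T>2\tau$. Any other $v\in T$ has $\Delta(v)=\Delta(u,v)=w_T>2\tau$, and so belongs to $M_u$. Conversely, any $v\ne u$ in $M_u$ has $\Delta(v)>0$ and $\Delta(u,v)>0$. By (b), $v$ lies in some monomial of $F$, and by (c) that monomial is $T$. Thus $M_u=T$. In particular, $G$ accepts no negative example.

*The omitted monomials cost less than $\epsilon$.* If a monomial $T$ of $F$ is not formed, then by the previous paragraph each $u\in T$ has $\hat\Delta(u)<3\tau$. Hence $w_T<4\tau=\epsilon/k$. A positive example rejected by $G$ must satisfy an omitted monomial, so by (a),

$$D^+(G=0)\le\sum_{T\text{ omitted}}w_T<\epsilon .$$

Since $\epsilon<1$, at least one monomial is formed, so the exception in Step 3 does not arise. □

**Corollary 3** ([5, Theorem 16]) *μDNF is learnable under uniform distributions. So is $k$-term μDNF, for every $k$.*

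**Proof:** Apply Theorem 2 with $\delta=\epsilon$. A μDNF formula has at most $n$ monomials, so use the bound $n$ for the first statement and $\min(k,n)$ for the second. □

The calculation also shows why two cases arise in [5]. For $u\in T$ it gives

$$E^+[\chi_u]=(1-p)\,w_T,\qquad E^-[\chi_u]=-p\,w_T .$$

The bias on positive examples fades as $p$ approaches $1$, and the bias on negative examples fades as $p$ approaches $0$. An algorithm that examines one of these biases at a time must determine which is usable. Their difference is $w_T$ for every $p$.

## 5 Acknowledgements

The plan of finding the relevant literals, grouping them by statistics of pairs, and ignoring rarely satisfied monomials is due to Kearns, Li, Pitt and Valiant. The moments of $D^-$ derived in section 3 are equivalent to the calculations in Claims 3–5 of their proof. Statistics of single variables and pairs are also used in [2,9]. A gap is a Fourier coefficient of $F$ divided by $p(1-p)$, and Verbeurgt [11] builds the monomials of monotone read-once DNF from Fourier coefficients. Our account of [2,3,6,7,9,11] rests on abstracts and recollection, not on a line-by-line comparison.

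Identity (1) is elementary. The contribution here is to combine it with Theorem 1(a), so that a single calculation on the negative examples serves for monomials of every length. We know of no earlier proof that proceeds in this way.

## References

[1] A. De, I. Diakonikolas, and R. A. Servedio. Inverse Problems in Approximate Uniform Generation. arXiv:1211.1722, 2012.

[2] M. Golea, M. Marchand, and T. R. Hancock. On Learning μ-Perceptron Networks with Binary Weights. In *Neural Information Processing Systems*, pp 591–598, 1992.

[3] T. Hancock and Y. Mansour. Learning Monotone kμ DNF Formulas on Product Distributions. In *Proceedings of the 4th COLT*, pp 179–183, 1991.

[4] W. Hoeffding. Probability Inequalities for Sums of Bounded Random Variables. *J. Amer. Statist. Assoc.*, 58(301):13–30, 1963.

[5] M. Kearns, M. Li, L. Pitt, and L. G. Valiant. On the Learnability of Boolean Formulae. In *Proceedings of the 19th Annual STOC*, pp 285–295, 1987.

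[6] M. Kearns, M. Li, and L. G. Valiant. Learning Boolean Formulas. *J. ACM*, 41(6):1298–1328, 1994.

[7] G. Pagallo and D. Haussler. A Greedy Method for Learning μDNF Functions under the Uniform Distribution. Technical Report UCSC-CRL-89-12, University of California, Santa Cruz, 1989.

[8] L. Pitt and L. G. Valiant. Computational Limitations on Learning from Examples. *J. ACM*, 35(4):965–984, 1988.

[9] R. E. Schapire. Learning Probabilistic Read-once Formulas on Product Distributions. *Machine Learning*, 14:47–81, 1994.

[10] L. G. Valiant. A Theory of the Learnable. *Comm. ACM*, 27(11):1134–1142, 1984.

[11] K. A. Verbeurgt. Learning Sub-classes of Monotone DNF on the Uniform Distribution. In *Algorithmic Learning Theory*, LNAI 1501, pp 385–399, 1998.
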